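# A Finite-Time Comparison of Simulated Annealing and Evolutionary Algorithms with a Heritable Temperature

Claude

*Autonomous unpublished manuscript*

## Abstract

Hart proved that many evolutionary algorithms (EAs) have a higher probability of success than simulated annealing (SA) after some unspecified number $n_0$ of function evaluations. He asked when $n_0$ is smaller than the search space $S$. We bound $n_0$ for EAs in which logarithmically many individuals use the neighborhood operator of SA and carry a randomly mutating temperature.

Suppose that some state has no downhill path to an optimum, that uphill steps have sizes in $[1,F]$, and that some non-increasing, possibly adaptive, cooling rule succeeds with probability $p$ in $m$ steps. Let $L=\ln(mF)$ and $K=L+(mL^2)^{1/3}$. Without knowing the rule, such an EA with $N$ evaluations per generation is ahead of SA whenever $n>Np^{-2}e^{100K}H(n)$. Here $H(n)$ is explicit, is $o(n)$ if the temperature of SA tends uniformly to zero, and is bounded under geometric cooling.

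For $m\le F\le\exp(m^{1/5})$, the exponent is optimal up to a constant factor. There are problems with symmetric neighborhoods and $\ln|S|=\Theta(K)$ on which every black-box algorithm that is not told the schedule has $n_0=\Omega(|S|^{1-\varepsilon})$ in the worst case.

## 1 Introduction

We consider the minimization of a function $f:S\to\mathbf R$ on a finite set $S$. Our question is how many function evaluations an evolutionary algorithm (EA) needs before it becomes, and remains, more likely than simulated annealing (SA) to have found an optimal or near optimal solution. We call this number the *overtaking time* $n_0$.

Ferreira and Žerovnik [4] showed that the failure probability of SA decays more slowly than any exponential, provided that the temperature tends to zero and some state has no downhill path to an optimum. Hart [5, Theorem 2] deduced that $n_0$ is finite for a broad class of EAs. His argument uses the probability of a single sequence of transitions to an optimum, and it may give a value of $n_0$ far above $|S|$. He left open the identification of problems with $n_0<|S|$.

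Later general comparisons of annealing with restarted methods are also mainly asymptotic. These include the work of Jacobson and Yücesan [7], that of Mendivil, Shonkwiler and Spruill [13], and the low-temperature analysis of diffusions by Kontoyiannis and Meyn [9]. Runtime comparisons of SA and EAs are available for particular families of functions [3, 8].

If a good cooling schedule is known, one can simply restart it, and Luby, Sinclair and Zuckerman [11] show how to choose the restart times. In Hart's comparison, however, the EA is not given a schedule. The closest result for that situation is due to Blum, Dan and Seddighin [2]. In a study of learning, they reduce the non-increasing schedules of length $m$ to $2^{\tilde O(\sqrt m)}$ candidates. Restarting with random candidates therefore competes with every such fixed schedule at a cost of $2^{\tilde O(\sqrt m)}$.

In this paper we bound $n_0$ in terms of the number of steps $m$ that well-tuned SA needs. The exponent in our bound has order $m^{1/3}L^{2/3}+L$, where $L$ is logarithmic in $m$ and in the spread of the uphill steps. The bound covers cooling rules that adapt to the run, and it becomes polynomial when a geometric schedule suffices and the competing SA cools geometrically. We also prove, for a wide range of $L$, that no black-box algorithm has an exponent of smaller order.

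Hart's assumptions alone do not imply such a bound, as an example in Section 5 shows. We assume instead that $O(\log m)$ individuals carry a heritable temperature. Any EA can be extended in this way. Boltzmann trials between parents and offspring were used by Mahfoud and Goldberg [12], and heritable replacement parameters by Mengshoel, Galán and de Dios [14].

Our upper bound relies on a change of measure under which a mutating temperature follows the cooling rule. Competing with a moving parameter by random switching is an idea from online prediction [6], where cube-root rates are known for monotone and bounded-variation sequences [1, 10]. Our lower bound uses landscapes that measure the temperature. This idea comes from the $\tilde\Omega(m^{1/3})$ bound on sample complexity in [2].

Section 2 defines the algorithms, and Section 3 recalls the bound on SA. Section 4 analyzes one individual with a heritable temperature. Section 5 derives the bounds on $n_0$, and Section 6 proves the lower bound. We end with some limitations and extensions.

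## 2 Background

A problem consists of $S$, $f$ and a neighborhood operator that generates $s'$ from $s$ with probability $\pi(s,s')$. An *uphill step* is a pair with $\pi(s,s')>0$ and $f(s')>f(s)$. We assume that every uphill step satisfies
$$1\le f(s')-f(s)\le F .$$
This holds for some $F\geq 1$ after rescaling $f$ and the temperatures.

The goal set is $G=\{s\mid f(s)\le\min f+\epsilon_0\}$ for a fixed $\epsilon_0\ge0$. Let $P_{\mathcal A}(n)$ be the probability that one of the first $n$ points evaluated by algorithm $\mathcal A$ lies in $G$. As in [5], repeated evaluations are counted. The overtaking time is
$$n_0=\sup\{n\ge0\mid P_{\mathcal A}(n)\le P_{SA}(n)\}.$$

A *Boltzmann step* from $x$ at temperature $T$ draws $y$ from $\pi(x,\cdot)$ and evaluates it. It then replaces $x$ by $y$ with probability $\min\{1,e^{(f(x)-f(y))/T}\}$. At $T=0$ it accepts exactly when $f(y)\le f(x)$.

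### 2.1 Evolutionary Algorithms with a Heritable Temperature

An EA proceeds in generations, each costing at most $N$ evaluations. The initial population counts as the first generation.

Let $k\ge4$ be an integer. A *thermal individual of scale $k$* is a position in the population that holds a solution $x$, a log-temperature $\theta$ and a cooling rate $v$. Its initial state is arbitrary, and it is updated as in Figure 1.

```
Let ρ = 1/k². In each generation perform one of the following.
  (a) With probability ρ:
        draw x uniformly from S and evaluate it
        θ = J/k,  v = I/k³
  (b) With probability ρ:
        θ = θ + Z/k, then proceed as in (c)
  (c) With probability 1 − 3ρ:
        perform a Boltzmann step from x at temperature exp(θ)
        θ = θ − v
  (d) With probability ρ:
        the EA may overwrite (x, θ, v) in any way
```

Figure 1: **Pseudo Code for a Thermal Individual of Scale $k$**

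The integers $J$, $I\ge0$ and $Z\ne0$ are independent, with
$$P(J=j)=\nu(j)\propto\frac1{(1+|j|)^{2}},\qquad P(I=i)=\frac1{(i+1)(i+2)},\qquad P(Z=z)=2^{-|z|-1}.$$
Note that $\nu(j)\ge 1/(3(1+|j|)^2)$. The choice among (a)–(d), and all draws in (a)–(c), use fresh randomness.

The rest of the EA may use any selection, crossover, mutation and replacement. It may take thermal individuals as parents at any time, but it may overwrite them only in case (d).

### 2.2 Simulated Annealing

SA evaluates a uniformly random initial state and then performs Boltzmann steps at temperatures $T_1,T_2,\ldots\in[0,\infty)$.

A *cooling rule* specifies $T_t$ as a function of the history before step $t$, and it may depend on the problem in any way. The rule is *monotone* if $T_1\ge T_2\ge\cdots$ along every history. It is a *schedule* if it does not depend on the history. A deterministic sequence $(\tau_t)$ is an *envelope* of the rule if $T_t\le\tau_t$ always holds.

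A rule *succeeds within $m$ steps* if the initial state or one of the first $m$ proposals lies in $G$.

## 3 Review of a Bound on Simulated Annealing

Let $R$ be the fraction of states from which $G$ can be reached by neighborhood transitions that never increase $f$. For $R<1$ and an envelope $(\tau_t)$, define
$$H(n)=1+\ln\frac1{1-R}+\sum_{t=1}^n\ln\frac1{1-e^{-1/\tau_t}} .$$
A term with $\tau_t=0$ is zero. Since $1-e^{-y}\ge y/(1+y)$, the $t$th term is at most $\ln(1+\tau_t)$. If $\tau_t\to0$, then $H(n)=o(n)$.

The following lemma is due to Ferreira and Žerovnik in the case of schedules. We repeat their argument to show that it covers adaptive rules.

**Lemma 1 (after [4])** If $R<1$, then $1-P_{SA}(n)\ge e^{-H(n)}$.

**Proof.** Let $U$ be the set of states with no non-increasing path to $G$. SA starts in $U$ with probability $1-R$, and it can leave $U$ only by accepting an uphill step. No state of $U$ can propose a point of $G$, since that transition would decrease $f$. Given any history, step $t$ accepts an uphill step with probability at most $e^{-1/\tau_t}$. Hence
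$$1-P_{SA}(n)\ge(1-R)\prod_{t\le n}\left(1-e^{-1/\tau_t}\right)\ge e^{-H(n)}.\qquad\blacksquare$$

## 4 Analysis of a Thermal Individual

We first show that a small error in the log-temperature has only a second-order effect on an acceptance decision.

**Lemma 2** Let $y>0$, $|\eta|\le1/2$, $b=e^{-y}$ and $a=\exp(-ye^{-\eta})$. Then
$$\frac{a^2}b+\frac{(1-a)^2}{1-b}\le1+8\eta^2 .$$

**Proof.** The left side equals $1+(a-b)^2/(b(1-b))$. By the mean value theorem, $|a-b|=|\eta|\,sy\,e^{-sy}$ for some $s\in[e^{-1/2},e^{1/2}]$. Let $c=2s-1$, so that $c>0$ and $s/c<3$. Using $1-b\ge y/(1+y)$, we get
$$\frac{(a-b)^2}{b(1-b)}\le\eta^2s^2(y+y^2)e^{-cy}\le\eta^2s^2\left(\frac1{ec}+\frac4{e^2c^2}\right)\le\eta^2\left(3e^{-1/2}+36e^{-2}\right)\le8\eta^2.\qquad\blacksquare$$

The next theorem compares a thermal individual with any rule whose log-temperature has bounded variation. The rule need not be monotone.

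**Theorem 1** Let $k\ge4$ and $i\ge0$ be integers, and let $v=i/k^3$. Suppose that a rule with positive temperatures succeeds within $m$ steps with probability at least $p$. Suppose also that, along every history,
$$|\ln T_1|\le W\qquad\text{and}\qquad\sum_{t=2}^m|\ln T_t-\ln T_{t-1}+v|\le V .$$
Then, given any past of the EA, a thermal individual of scale $k$ evaluates a point of $G$ in the next $m+1$ generations with probability at least
$$\lambda=\frac{p^2\exp(-15m/k^2-10kV)}{3(i+1)(i+2)\,k^4(1+W)^2}.$$

**Proof.** A *record* is a sequence $\omega=(x_0,j_0,(z_t,y_t,e_t)_{t=1}^m)$ with $x_0,y_t\in S$, integers $j_0,z_t$, and $e_t\in\{0,1\}$. Put $j_t=j_{t-1}+z_t$. Put $x_t=y_t$ if $e_t=1$, and $x_t=x_{t-1}$ otherwise.

The individual *follows* $\omega$ if the following events occur.

- Its first update is of type (a), with $x=x_0$, $J=j_0$ and $I=i$.
- Its $t$th subsequent update is of type (c) if $z_t=0$, and of type (b) with $Z=z_t$ otherwise. This update proposes $y_t$ and accepts it exactly when $e_t=1$.

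These events are disjoint for distinct records. The temperature used in step $t$ is $T'_t=\exp(j_t/k-(t-1)v)$. Thus the individual follows $\omega$ with probability
$$Q(\omega)=\frac{\rho\,\nu(j_0)}{(i+1)(i+2)|S|}\prod_{t=1}^m\mu(z_t)\,\pi(x_{t-1},y_t)\,b_t(e_t).$$
Here $\mu(0)=1-3\rho$, $\mu(z)=\rho2^{-|z|-1}$ for $z\ne0$, and $b_t$ is the law of the acceptance decision at temperature $T'_t$.

We now define a probability distribution $P$ on records. Generate $x_0$ and the pairs $(y_t,e_t)$ by running SA with the given rule. The number
$$u_t=k\left(\ln T_t+(t-1)v\right)$$
is known before step $t$. Let $j_0$ be the integer nearest to $u_1$, breaking ties in a fixed way. Before step $t$, put $g_t=u_t-j_{t-1}$ and
$$r_t=\begin{cases}0&\text{if }|g_t|<1,\\ \min\{1,4\rho g_t^2\}&\text{if }|g_t|\ge1.\end{cases}$$
With probability $r_t$ let $z_t$ be the integer nearest to $g_t$, and call step $t$ a *jump*. Otherwise let $z_t=0$. These choices do not affect the run of SA.

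After a jump we have $|u_t-j_t|\le1/2$. A jump is certain when $|g_t|\ge k/2$. Therefore
$$|\ln T_t-\ln T'_t|=|u_t-j_t|/k\le1/2\quad\text{for all }t. \tag{1}$$

Let $w_t=|g_t|$ at a jump, and $w_t=0$ otherwise. Consider a jump at time $t$. Let $t'$ be the time of the preceding jump, or $t'=1$ if there is none. Then $|u_{t'}-j_{t-1}|\le1/2$, so $|u_t-u_{t'}|\ge|g_t|-1/2\ge|g_t|/2$. Summing over the jumps gives
$$\sum_{t=1}^mw_t\le2\sum_{t=2}^m|u_t-u_{t-1}|\le2kV. \tag{2}$$

Let $\mu_t$ and $a_t$ be the conditional laws of $z_t$ and $e_t$ under $P$. If $P(\omega)>0$, then $Q(\omega)>0$ and $1+|j_0|\le k(1+W)$. For such a record,
$$\frac{P(\omega)}{Q(\omega)}\le3(i+1)(i+2)k^4(1+W)^2\prod_{t=1}^m\ell_t,\qquad \ell_t=\frac{\mu_t(z_t)}{\mu(z_t)}\cdot\frac{a_t(e_t)}{b_t(e_t)}. \tag{3}$$

Condition on the past, on $z_t$ and on $y_t$. If the proposal is not uphill, then $a_t(e_t)/b_t(e_t)=1$. Otherwise, by (1) and Lemma 2, this ratio has mean at most $1+8\rho(u_t-j_t)^2$. Write $g=|g_t|$ and $r=r_t$, and note that $|z_t|\le g+1/2$. Averaging over $z_t$ gives
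$$E_P\left[\ell_te^{-5w_t}\mid\text{past}\right]\le\frac{(1-r)^2(1+8\rho g^2)}{1-3\rho}+\frac{r^2\,2^{g+3/2}}{\rho}\,e^{-5g}(1+2\rho).$$

The numerator of the first term is at most $1+8\rho$ if $g<1$. It equals $(1-r)^2(1+2r)\le1$ if $1\le g<k/2$, and it is zero if $g\ge k/2$. Since $\rho\le1/16$, the first term is at most $1+14\rho$.

For the second term, use $r\le4\rho g^2$ and $g^4\le e^{4(g-1)}$. This term is then at most
$$16\cdot2^{3/2}e^{-4}(2/e)^g\cdot\tfrac98\,\rho\le\rho .$$

The conditional mean is therefore at most $e^{15\rho}$. By successive conditioning and (2),
$$E_P\prod_{t=1}^m\ell_t\le e^{10kV}E_P\prod_{t=1}^m\ell_te^{-5w_t}\le e^{10kV+15m/k^2}.$$
Together with (3), this gives $E_P[P/Q]\le p^2/\lambda$.

Finally, let $\mathcal E$ be the set of records in which $x_0$ or some $y_t$ lies in $G$. By the Cauchy–Schwarz inequality,
$$p^2\le P(\mathcal E)^2\le Q(\mathcal E)\,E_P[P/Q].$$
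Hence $Q(\mathcal E)\ge\lambda$. ■

A monotone rule may use arbitrarily high or low temperatures. The next lemma removes these at a constant cost.

**Lemma 3** Let $m\ge3$ and $L=\ln(mF)$. If a monotone rule succeeds within $m$ steps with probability at least $p$, then some monotone rule with $|\ln T_t|\le L$ does so with probability at least $p/e$.

**Proof.** Replace each $T_t$ by the nearest point of $[1/\ln(m+1),\,mF]$. The new rule is monotone and satisfies $|\ln T_t|\le L$.

Consider an uphill proposal. If the temperature was raised, acceptance has become more likely, and rejection has probability at least $m/(m+1)\ge e^{-1/m}$. If the temperature was lowered, rejection has become more likely, and acceptance has probability at least $e^{-1/m}$. Thus every history of $m$ steps keeps at least a fraction $e^{-1}$ of its probability. ■

## 5 Analysis of Evolutionary Algorithms

The best scale in Theorem 1 depends on the problem, so we let the population contain several scales.

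**Assumption 1** For a given $m\ge3$, the EA contains a thermal individual of scale $k$ for every power of two with $4\le k\le4\sqrt m$.

This requires at most $1+\frac12\log_2m$ individuals. An EA that satisfies the assumption for $m$ also satisfies it for smaller values. In particular, $O(\log|S|)$ individuals cover all $m\le|S|$ at once.

**Lemma 4** Let $m\ge3$. Suppose that, given any past after initialization, $\mathcal A$ evaluates a point of $G$ in the next $m+1$ generations with probability at least $\lambda$. If $\Lambda\ge3mN/\lambda$ and $n\ge\Lambda$, then $1-P_{\mathcal A}(n)\le e^{-n/\Lambda}$.

**Proof.** The first $n$ evaluations include $g=\lfloor n/N\rfloor\ge3m$ complete generations. After the initial one, these contain $q=\lfloor(g-1)/(m+1)\rfloor\ge1$ disjoint blocks of $m+1$ generations. We have
$$n/N<g+1\le(q+1)(m+1)+1\le3qm .$$
Hence $1-P_{\mathcal A}(n)\le(1-\lambda)^q\le e^{-\lambda n/(3mN)}$. ■

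Our main theorem involves two cooling rules, which may coincide. The first shows that the problem can be solved in $m$ steps. The second is the rule used by the competing SA. The EA knows neither of them.

**Theorem 2** Let $\mathcal A$ satisfy Assumption 1, and suppose that some monotone rule succeeds within $m$ steps with probability at least $p>0$. Put
$$L=\ln(mF),\qquad K=L+(mL^2)^{1/3},\qquad\Lambda=Np^{-2}e^{100K}.$$

1. If $R<1$, then for SA under any rule with envelope $(\tau_t)$,
$$P_{SA}(n)<P_{\mathcal A}(n)\qquad\text{whenever }n>\Lambda H(n).$$
2. Suppose that the successful rule is a schedule $T_t=T_1e^{-\gamma(t-1)}$ with $\gamma\ge0$ and $|\ln T_t|\le W$ for $t\le m$. Then part 1 also holds with $\Lambda=CNp^{-2}m^4(1+W)^4$, where $C$ is an absolute constant.

**Proof.** Let $\xi=\max\{1,(m/L)^{1/3}\}$, and let $k$ be the power of two in $(2\xi,4\xi]$. Since $L\ge1$, we have $4\le k\le4m^{1/3}$, so this scale is present in the population.

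Apply Theorem 1 to the rule given by Lemma 3, with $i=0$, $W=L$, $V=2L$ and success probability $p/e$. This gives
$$\frac{3mN}\lambda=\frac N{p^2}\cdot18e^2mk^4(1+L)^2\cdot\exp\left(\frac{15m}{k^2}+20kL\right).$$
The last exponent is at most $\frac{15}4K+80K\le84K$. Since $K\ge L\ge\ln m\ge1$, the logarithm of the middle factor is at most
$$\ln(18\cdot256\,e^2)+\tfrac73\ln m+2L\le15K .$$
Thus $\Lambda\ge3mN/\lambda$. If $n>\Lambda H(n)$, then $n>\Lambda$, and Lemmas 4 and 1 give
$$1-P_{\mathcal A}(n)\le e^{-n/\Lambda}<e^{-H(n)}\le1-P_{SA}(n).$$

For part 2, let $k$ be the power of two in $(2\sqrt m,4\sqrt m]$, and let $i=\lfloor\gamma k^3\rfloor$. Theorem 1 applies with $V=m/k^3$, so that $15m/k^2+10kV\le25/4$. Also $\gamma\le2W/(m-1)\le3W/m$, whence $i\le192W\sqrt m$. Therefore $3mN/\lambda\le CNp^{-2}m^4(1+W)^4$, and we conclude as before. ■

If $\tau_t\to0$, then $n>\Lambda H(n)$ for all large $n$, which is the conclusion of Hart's theorem. For the usual kinds of cooling we obtain explicit values.

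**Corollary 1** Assume the hypotheses of Theorem 2, with $R<1$ and $\Lambda$ as in either part. Let $H_0=1+\ln(1/(1-R))$.

1. If $H(\infty)<\infty$, then $n_0\le\Lambda H(\infty)$.
2. If $\tau_t=\tau e^{-\alpha t}$ with $\alpha>0$, then $n_0\le\Lambda\left(H_0+1+(1+\ln^2(1+\tau))/\alpha\right)$.
3. If $\tau_t=c/\ln(t+1)$ with $c\ge2$, then $n_0\le\max\{2\Lambda H_0,\,(8c\Lambda)^c\}$.

**Proof.** Part 1 is immediate.

In part 2, at most $\ln(1+\tau)/\alpha$ terms of the sum in $H$ have $\tau_t>1$, and each is at most $\ln(1+\tau)$. Each remaining term is at most $\tau_t$, and these add up to at most $1/(1-e^{-\alpha})\le1+1/\alpha$.

In part 3, the $t$th term is at most $(t+1)^{-1/c}/(1-2^{-1/c})\le2c(t+1)^{-1/c}$. Hence $H(n)\le H_0+4cn^{1-1/c}$. Beyond the stated bound, both $\Lambda H_0$ and $4c\Lambda n^{1-1/c}$ are less than $n/2$. ■

Since $H_0\le1+\ln|S|$, these bounds identify a general class of problems with $n_0<|S|$.

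**Corollary 2** Consider a sequence of problems and EAs that satisfy the hypotheses of Theorem 2, with $R<1$ and $|S|\to\infty$. Suppose that $K=o(\ln|S|)$ and $N/p\le|S|^{o(1)}$. Let the envelope be logarithmic with fixed $c$, or geometric with $\tau,1/\alpha\le|S|^{o(1)}$. Then $n_0\le|S|^{o(1)}$.

For example, let $S=\{0,1\}^d$ and let $F$ be polynomial in $d$. Then the condition on $K$ holds whenever $m=o(d^3/\ln^2d)$. If a geometric schedule succeeds with $m$, $W$ and $1/p$ polynomial in $d$, and $N$ is polynomial, then part 2 of Theorem 2 makes $\Lambda$ polynomial as well.

Finally, we show that Assumption 1 cannot be replaced by the assumptions of [5]. Use single-bit flips on $\{0,1\}^d$, and take $\epsilon_0=0$. Let $f$ count the ones, except that $f(1,\ldots,1)=1$. For large $d$ we have $R<1$ and may take $F=d$. By the coupon collector bound, SA at temperature zero succeeds within $\lceil2d\ln d\rceil$ steps with probability $1-o(1)$. Uniform random sampling satisfies Assumption 2 of [5], but it has $P_{\mathcal A}(|S|)\le3/4$. Its overtaking time is therefore at least $|S|$.

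## 6 Analysis of Arbitrary Search Algorithms

We now show that the exponent in Theorem 2 is not a weakness of thermal individuals. A *black-box algorithm* is any randomized algorithm that learns which member of a family of functions it faces only by evaluating points. It may know $S$, $\pi$ and the family, and it may use unlimited memory and computation. In this section $\epsilon_0=0$.

**Theorem 3** Fix $\varepsilon\in(0,1)$. Let $m$ be sufficiently large, and let $m\le F\le\exp(m^{1/5})$. There exist a set $S$ with $\ln|S|=\Theta(K)$, a symmetric $\pi$ that gives each state at most four other neighbors, and a family of integer-valued functions $f_z$ with the following properties. The implied constants depend only on $\varepsilon$.

1. For each $z$, all uphill steps lie in $[1,F]$, and $R\le1/2$.
2. For each $z$, some monotone schedule with $T_1\le F$ and $T_t=0$ for $t>m$ succeeds within $m$ steps with probability at least $9/10$.
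3. For every black-box algorithm $\mathcal A$ and every $n$, there is a $z$ for which $P_{\mathcal A}(n)\le n/|S|^{1-\varepsilon}$.

**Proof.** The landscape will read one bit from the temperature in each of $B$ blocks. The optima will be the terminal states whose bits are close to a hidden word $z$. All limits below are for $m\to\infty$, uniformly in $F$.

*Parameters.* Choose $\delta\in(0,1/2)$ with binary entropy $\varepsilon/2$, and a positive integer $\kappa$ with $e^{-\kappa/50}\le\delta/20$. Put
$$k=\left\lfloor\left(\frac m{\kappa\ln F}\right)^{1/3}\right\rfloor,\qquad w=\kappa k^2,\qquad B=\left\lfloor\frac{k\ln F}{12}\right\rfloor,\qquad d=B+3\lceil\log_2w\rceil .$$
The range of $F$ gives $k=\Omega(m^{4/15})$ and $\ln F\le L\le2\ln F$. Consequently,
$$9wB\le m,\qquad B=\Theta(K),\qquad m=o(w^2),\qquad d=o(w),\qquad\ln w=o(B). \tag{4}$$

Let $D=\lfloor F/2\rfloor$ and $\Delta_B=k$, and let $\Delta_b=\lceil(1+3/k)\Delta_{b+1}\rceil$ for $1\le b<B$. Then $\Delta_b\le(1+4/k)\Delta_{b+1}$, so $\Delta_1\le ke^{4B/k}\le F^{2/3}$.

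*States.* Each state has a *level*. Each non-terminal state has one *successor*, whose level is greater by one. For $b=1,\ldots,B$, block $b$ contains two kinds of states.

- The *counting states* are $\langle y,i,c,e\rangle$, where $y\in\{0,1\}^{b-1}$, $0\le c\le i<w$ and $e\in\{0,1\}$. The level is $2w(b-1)+i$. For $i<w-1$ the successor is $\langle y,i+1,c+e,0\rangle$. For $i=w-1$ it is $[y',0,c+e]$, where $y'$ extends $y$ by the bit 1 if $c+e\ge w/5$, and by the bit 0 otherwise.
- The *clearing states* are $[y,i,c]$, where $y\in\{0,1\}^b$, $0\le i<w$ and $0\le c\le w-i$. The level is $2w(b-1)+w+i$. For $i<w-1$ the successor is $[y,i+1,\max\{c-1,0\}]$. For $i=w-1$ it is $\langle y,0,0,0\rangle$ if $b<B$, and the terminal state $y$ if $b=B$.

The *terminal states* are the words $y\in\{0,1\}^B$, and they have level $2wB$. So far there are at most $3w^22^B$ states.

Attach a complete binary tree of depth $d$ whose root is $\langle\emptyset,0,0,0\rangle$. A tree node at depth $j\ge1$ has level $-j$, and its successor is its parent. The tree contains all but a fraction at most $3/w$ of $S$. By (4), $|S|=2^{(1+o(1))B}$.

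*Neighborhoods.* Join each non-terminal state to its successor by an undirected edge. Also join $\langle y,i,c,0\rangle$ to $\langle y,i,c,1\rangle$, which we call its *ridge*. A state is the successor of at most two states, so all degrees are at most four.

Each adjacent state is proposed with probability $1/4$, and the current state is proposed with the remaining probability. Thus $\pi$ is symmetric.

*Objective functions.* Let
$$f_*(s)=1+D\,(2wB-\operatorname{level}(s)),$$
with $\Delta_b$ added if $s$ is a ridge in block $b$.

Let $\mathcal Z$ be the set of words in $\{0,1\}^B$ with more than $\delta B$ ones. For $z\in\mathcal Z$, let $G_z$ be the set of terminal states within Hamming distance $\delta B$ of $z$. Define $f_z=0$ on $G_z$, and $f_z=f_*$ elsewhere.

*Proof of part 1.* An uphill step either moves from a counting state to its own ridge or moves backward by one level. The first kind has size $\Delta_b$. The second has size between $D$ and $D+\Delta_1\le F$.

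A non-increasing path from the tree never visits a ridge. The only terminal state it can reach is therefore the all-zero word, which is not in $G_z$. Hence $R\le3/w$.

*Proof of part 2.* Let $\sigma_b=1-2z_b$, and put
$$T^{(b)}=\frac{\Delta_b}{(1+\sigma_b/k)\ln2}.$$
These temperatures are non-increasing in $b$, because $(1+1/k)/(1-1/k)\le1+3/k$. Also $T^{(1)}\le2F^{2/3}\le F$. The schedule uses $T^{(b)}$ at the steps $t\ge1$ with
$$8w(b-1)-2w<t\le8w(b-1)+6w ,$$
and it uses temperature zero after the last of these intervals.

Consider an *ideal process* with the same initial distribution and proposal operator as SA. It accepts every move that is not uphill and rejects every backward move. In block $b$ it accepts the move from a state to its own ridge with probability
$$a_b=e^{-\Delta_b/T^{(b)}}=2^{-1-\sigma_b/k},$$
regardless of the time.

Start the ideal process in the tree. It enters each counting level at a state with $e=0$. Let $q_0$ and $q_1$ be the probabilities of leaving that level from the ridge, starting at $e=0$ and $e=1$ respectively. Then $q_0=a_bq_1/(1+a_b)$ and $q_1=(1+q_0)/2$, so
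$$q_0=\frac{a_b}{2+a_b}=\frac1{1+2^{2+\sigma_b/k}}=\frac15-\frac{4\ln2}{25}\cdot\frac{\sigma_b}k+O(k^{-2}).$$
For large $m$, this is at least $1/5+1/(10k)$ when $z_b=1$, and at most $1/5-1/(10k)$ when $z_b=0$.

By the strong Markov property, the count at the end of the counting levels of block $b$ is binomial with parameters $w$ and $q_0$. Hoeffding's inequality shows that the recorded bit differs from $z_b$ with probability at most
$$e^{-2w/(10k)^2}=e^{-\kappa/50}\le\delta/20 .$$
By Markov's inequality, the ideal process ends outside $G_z$ with probability at most $1/20$.

We next control its timing. From every non-terminal state it advances one level with probability exactly $1/4$. Its level after $t$ steps is therefore $\min\{l_0+U_t,2wB\}$, where $-d\le l_0\le0$ and the $U_t$ are partial sums of independent Bernoulli$(1/4)$ variables. Kolmogorov's maximal inequality and (4) give
$$P\left(\max_{t\le m}|U_t-t/4|\ge w/8\right)\le12m/w^2=o(1).$$

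Suppose that this event does not occur, and take $m$ so large that $d+1\le w/8$. Since $m\ge9wB$, the process reaches a terminal state by step $m$. If step $t$ starts at a counting state of block $b$, then the level of that state is within $w/4$ of $t/4$. This gives
$$8w(b-1)-w\le t\le8w(b-1)+5w ,$$
so the schedule has $T_t=T^{(b)}$.

Now run SA and the ideal process with the same random choices. Given a start in the tree and the timing event above, the two agree for $m$ steps unless SA accepts a backward move. The probability that SA does so is at most
$$me^{-D/T^{(1)}}\le me^{-F^{1/3}/5}=o(1).$$
The initial state lies in the tree with probability $1-o(1)$. Hence SA succeeds with probability at least $19/20-o(1)\ge9/10$.

*Proof of part 3.* A Hamming ball of radius $\delta B$ contains at most $2^{\varepsilon B/2}$ words. Thus $|\mathcal Z|\ge2^{B-1}$, and each state belongs to $G_z$ for at most $2^{\varepsilon B/2}$ words $z$.

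Fix the random choices of $\mathcal A$, and answer its queries according to $f_*$. Its run on $f_z$ makes the same queries up to and including its first query in $G_z$. It therefore succeeds within $n$ evaluations for at most $n2^{\varepsilon B/2}$ words $z$. Averaging over the random choices and over $\mathcal Z$, we find a $z$ with
$$P_{\mathcal A}(n)\le2n\,2^{-(1-\varepsilon/2)B}\le n/|S|^{1-\varepsilon}.\qquad\blacksquare$$

Theorems 2 and 3 together determine the best possible overtaking time, up to the constant in the exponent.

**Corollary 3** Let $m$ be sufficiently large, and let $m\le F\le\exp(m^{1/5})$. Consider all pairs of a problem and a monotone rule such that

- uphill steps lie in $[1,F]$, and $R\le1/2$;
- $T_1\le F$, and $T_t=0$ for $t>m$;
- the rule succeeds within $m$ steps with probability at least $9/10$.

Among black-box algorithms that are not told the rule, the smallest worst-case value of $n_0$ over these pairs is
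$$\exp\left(\Theta\left(m^{1/3}(\ln F)^{2/3}\right)\right).$$
An EA consisting of the individuals in Assumption 1 attains this order.

**Proof.** In this range $K=\Theta(m^{1/3}(\ln F)^{2/3})$. The stated EA has $N=O(\log m)$, and every pair has an envelope with $H(\infty)\le2+m\ln(1+F)$. Corollary 1 gives $n_0\le e^{O(K)}$.

For the lower bound, fix $\varepsilon$ and apply Theorem 3 with $n=\lfloor|S|^{1-\varepsilon}/2\rfloor$, which exceeds $m$. For some $z$ we have $P_{\mathcal A}(n)\le1/2<P_{SA}(n)$. Hence $n_0\ge n=e^{\Omega(K)}$. ■

## 7 Discussion

In the range of Theorem 3, these results locate a threshold for Hart's question. When $K=o(\ln|S|)$ and the side conditions of Corollary 2 hold, an EA that knows nothing about the schedule overtakes SA within $|S|^{o(1)}$ evaluations. When $K$ is a suitable constant multiple of $\ln|S|$, there are problems on which every black-box algorithm needs $\Omega(|S|^{1-\varepsilon})$ evaluations to do so.

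Two extensions are immediate. Theorem 1 allows the successful rule to reheat, at a cost determined by the total variation of its log-temperature. Also, $r$ independent runs of SA that share $n$ evaluations all fail with probability at least $e^{-rH(n)}$. Theorem 2 therefore holds against such parallel runs with $rH(n)$ in place of $H(n)$.

The results have limitations. We have not optimized the constant 100, and it is too large for numerical use. The guarantee comes from the thermal individuals, so it does not apply to an unmodified canonical genetic algorithm and says nothing about the benefit of crossover. Optimality is proved for the order of the exponent $K$, and not for the dependence on $p$ or $H$. Finally, the neighborhood graph in Theorem 3 was built for the purpose. We do not know whether the same exponent is needed for single-bit flips on $\{0,1\}^d$.
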